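# Sharp rates and trajectory convergence for primal-dual dynamical systems with closed-loop control in continuous and discrete time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Sun, Li and Teo introduced a closed-loop primal-dual dynamical system with parameters $p,q\ge1$ for linearly constrained convex optimization. They proved the rate $O(t^{-\kappa})$, $\kappa=(2pq-p+1)/2$, and left the convergence of trajectories open. We prove that every trajectory converges weakly to a saddle point, without assuming a Lipschitz gradient. For $p>1$ we improve the rate to $o(t^{-\kappa})$ and characterize the non-increasing functions that can bound the error from below. For the associated algorithm we improve the rate from $O(k^{-(3p-1)/(2p)})$ to $o(k^{-(p+1)/2})$, remove the assumptions on the generated step sizes, and prove weak convergence of the iterates. Both rates are optimal for these schemes, the continuous one already in the plane. As a special case, we answer a question of Lin and Jordan on their closed-loop model of high-order acceleration.

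## 1 Introduction

### 1.1 Problem description

We study the problem
$$\min_{x\in\mathcal H} f(x)\quad\text{s.t.}\quad Ax=b. \tag{1}$$
Here $\mathcal H,\mathcal G$ are real Hilbert spaces, $f:\mathcal H\to\mathbb R$ is convex and continuously Fréchet differentiable, $A:\mathcal H\to\mathcal G$ is bounded and linear, and $b\in\mathcal G$.

The Lagrangian $\mathcal L(x,\lambda)=f(x)+\langle\lambda,Ax-b\rangle$ is assumed to have a saddle point $(x^*,\lambda^*)$. The set of saddle points is then $\mathcal S=X\times\Lambda$, where $X$ is the solution set of (1) and $\Lambda=\lambda^*+\ker A^*$. Put
$$F(x):=\mathcal L(x,\lambda^*)-\mathcal L(x^*,\lambda^*),\qquad R(x):=F(x)+\|Ax-b\|+|f(x)-f(x^*)|.$$
Thus $R$ is the sum of three nonnegative errors: the primal-dual gap, the feasibility violation and the objective residual. Neither $F$ nor $R$ depends on the chosen saddle point.

Zhang, Sun, Li and Teo [11] proposed the system
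$$\begin{cases}
\ddot x+\dfrac{2\dot\tau^2-\tau\ddot\tau}{\tau\dot\tau}\dot x+\dfrac{\dot\tau^2}{\tau}\dfrac{d}{dt}\nabla_x\mathcal L(x,\lambda)+\dfrac{\dot\tau(\dot\tau+\ddot\tau)}{\tau}\nabla_x\mathcal L(x,\lambda)=0,\\[2mm]
\dot\lambda=\dot\tau\,\nabla_\lambda\mathcal L\big(x+\tfrac{\tau}{\dot\tau}\dot x,\lambda\big),\\[1mm]
\tau(t)=q^{-q}\big(t_0+\int_{t_0}^t\mu(s)^{1/q}ds\big)^q,\\[1mm]
\mu^p\,\|\nabla_x\mathcal L(x,\lambda)\|^{p-1}=1,
\end{cases}\tag{2}$$
for $t\ge t_0>0$. Their main result [11, Theorem 2.1] states that, for $p,q\ge1$,
$$R(x(t))=O(t^{-\kappa}),\qquad \kappa:=\frac{2pq-p+1}{2}. \tag{3}$$
We determine the exact worst-case rates of System (2) and of its discretization, and prove that both converge to saddle points.

### 1.2 Motivation and related works

Su, Boyd and Candès [9] modelled Nesterov's method by the equation $\ddot x+\frac3t\dot x+\nabla f(x)=0$. Convergence of its trajectories at this critical damping was proved by Jang and Ryu [7], who subtract the energies attached to two minimizers. The discrete case is treated in [7] and, in Hilbert spaces, by Boţ, Fadili and Nguyen [2].

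For Problem (1), He, Huang, Xiao and Fang [4] proved convergence of a Nesterov-type primal-dual system in finite dimension, including the critical case. They use a Bregman distance in place of a Lipschitz gradient, and obtain little-o rates for noncritical parameters. Discrete counterparts appear in [5].

#### 1.2.1 Dynamical systems with Hessian-driven damping

He, Hu and Fang [3] coupled a second-order primal equation with a first-order dual equation. He, Tian, Li and Fang [6] added Hessian-driven damping to such systems. For unconstrained problems, the preprint [12] studies convergence with general viscous and Hessian-driven damping, including critical cases. These works impose conditions on prescribed coefficients. In System (2) the coefficients depend on the trajectory, and no bound on $\dot\tau/\tau$ is known in advance.

#### 1.2.2 Dynamical systems with closed-loop control

For $A=0$, $b=0$ and $q=2$, System (2) is the model of Lin and Jordan [8], up to a scaling of $f$ and a shift of time. They proved the rate $O(t^{-(3p+1)/2})$ and left weak convergence of the trajectories open [8, Section 3.3]. Attouch, Boţ and Nguyen [1] obtained weak convergence and the rate $o(t^{-pq})$ for different unconstrained dynamics, built on a closed-loop rescaling of steepest descent.

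The closest work is [11]. Besides (3), it gives the rate $O(k^{-(3p-1)/(2p)})$ for a discretization with $q=1$, provided the generated step sizes are non-decreasing and at least one. It lists trajectory convergence as an open problem. We know of no later improvement of these results.

### 1.3 Main contributions

- **The continuous level.** For all $p,q\ge1$, the trajectory converges weakly to a saddle point, and we identify the limiting multiplier. For $p>1$,
$$R(x(t))=o(t^{-\kappa}),\qquad \int_{t_0}^{\infty}\big(t^\kappa R(x(t))\big)^{\frac2{p-1}}\frac{dt}{t}<\infty .$$
Every non-increasing function satisfying this integral condition is, up to a constant, an eventual lower bound for the error on some problem. The little-o rate cannot be improved even for smooth unconstrained problems in $\mathbb R^2$.

- **The discrete level.** The algorithm of [11], with no modification and no assumption on its step sizes, satisfies $R(x_k)=o(k^{-(p+1)/2})$. Its iterates converge weakly to a saddle point. The exponent in [11] is always below $3/2$. The new exponent exceeds it by $(p-1)^2/(2p)$ and is optimal.

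### 1.4 Organization

Section 2 treats System (2) and Section 3 treats the algorithm. Section 4 constructs the matching examples, and Section 5 concludes.

## 2 The continuous-time dynamical system

Write
$$g:=\nabla_x\mathcal L(x,\lambda)=\nabla F(x)+A^*(\lambda-\lambda^*),\qquad w:=\dot\tau g,\qquad \alpha:=1-\frac1q,\qquad\theta:=\frac{p-1}{pq}.$$
Then $\alpha,\theta\ge0$ and $\alpha+\theta=1-\frac1{pq}<1$. As in [11], the substitution $v=x+\frac{\tau}{\dot\tau}\dot x+w$ turns System (2) into
$$\dot v=-w,\qquad \frac{d}{dt}(\tau x)=\dot\tau(v-w),\qquad \dot\lambda=\dot\tau\big(A(v-w)-b\big),\qquad \dot\tau=\tau^\alpha\|g\|^{-\theta}, \tag{4}$$
with $\tau(t_0)=(t_0/q)^q$.

By a *solution* we mean a $C^1$ solution of (4) on $[t_0,\infty)$. For $p>1$ the feedback law requires $g(t)\ne0$, and for $p=1$ the factor $\|g\|^{-\theta}$ is read as $1$. Like [11], we take a solution as given. For the examples in Section 4 we prove its existence. The letter $C$ denotes positive constants that may change from line to line.

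The following lemma replaces the Lipschitz assumption on $\nabla f$.

**Lemma 2.1.** *Let $(x^*,\lambda^*)\in\mathcal S$.*

*(i) For every $\delta>0$ there is $K>0$ such that, for all $(x,\lambda)\in\mathcal H\times\mathcal G$,*
$$\|A^*(\lambda-\lambda^*)\|\le\delta+K\Big[(1+\|x-x^*\|)\,\|\nabla_x\mathcal L(x,\lambda)\|+\|\lambda-\lambda^*\|\,\|Ax-b\|\Big].$$

*(ii) Let $(\lambda_j)$ be a bounded sequence in $\lambda^0+\operatorname{ran}A$ with $A^*(\lambda_j-\lambda^*)\to0$. Then $\lambda_j$ converges weakly to the projection $P_\Lambda\lambda^0$. The convergence is strong if $\operatorname{ran}A$ is closed.*

*Proof.* (i) Since $F(x^*)=0$ and $\nabla F(x^*)=0$, there is $r\in(0,1]$ with $F(x^*+u)\le\delta r$ for $\|u\|\le r$. Put $z=A^*(\lambda-\lambda^*)$ and $g=\nabla_x\mathcal L(x,\lambda)$. Convexity and $F\ge0$ give $F(x^*+u)\ge\langle g-z,x^*+u-x\rangle$. Hence
$$-\langle z,u\rangle\le\delta r+\|g\|(1+\|x-x^*\|)-\langle\lambda-\lambda^*,Ax-b\rangle .$$
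Take the supremum over $\|u\|\le r$ and divide by $r$.

(ii) The bounded sequence $\lambda_j-P_\Lambda\lambda^0$ lies in $(\ker A^*)^\perp$, and its weak cluster points lie in $\ker A^*$. So it converges weakly to zero. If $\operatorname{ran}A$ is closed, then $A^*$ is bounded below on $(\ker A^*)^\perp$, which gives strong convergence. ∎

We can now state the main result.

**Theorem 2.1.** *Let $p,q\ge1$ and let $(x,\lambda)$ be a solution of System (2).*

*(i) If $p>1$, then*
$$R(x(t))=o(t^{-\kappa})\ \text{ as }t\to\infty,\qquad \int_{t_0}^\infty\big(t^\kappa R(x(t))\big)^{\frac2{p-1}}\frac{dt}t<\infty .$$

*(ii) The trajectory is bounded on $[t_0,\infty)$ and converges weakly to some $(\bar x,\bar\lambda)\in\mathcal S$, where $\bar\lambda=P_\Lambda\lambda(t_0)$. Moreover, $A^*\lambda(t)\to A^*\bar\lambda$ strongly. If $\operatorname{ran}A$ is closed, then $\lambda(t)\to\bar\lambda$ strongly.*

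*(iii) With $c:=\lambda(t_0)-\tau(t_0)(Ax(t_0)-b)$, one has $\tau(t)(Ax(t)-b)\rightharpoonup\bar\lambda-c$.*

*Proof.* **Step 1: energy.** For $(x^*,\lambda^*)\in\mathcal S$ we use the energy of [8, 11] and keep track of the Bregman term:
$$\mathcal E:=\tau F(x)+\tfrac12\|v-x^*\|^2+\tfrac12\|\lambda-\lambda^*\|^2,\qquad D_{x^*}:=\langle\nabla F(x),x-x^*\rangle-F(x)\ge0 .$$
Put $y=v-w$, so that $\tau\dot x=\dot\tau(y-x)$. By (4),
$$\dot{\mathcal E}=\dot\tau\Big[F(x)+\langle\nabla F(x),y-x\rangle-\langle g,y+w-x^*\rangle+\langle A^*(\lambda-\lambda^*),y-x^*\rangle\Big]=-\dot\tau D_{x^*}-\|w\|^2 .$$
Thus $\tau F(x)$, $v$ and $\lambda$ are bounded, and
$$\int_{t_0}^\infty\|w\|^2dt<\infty,\qquad\int_{t_0}^\infty\dot\tau D_{x^*}\,dt<\infty\quad\text{for every }x^*\in X. \tag{5}$$
The second and third equations of (4) give
$$\lambda-\tau(Ax-b)\equiv c. \tag{6}$$
Since $f(x)-f(x^*)=F(x)-\langle\lambda^*,Ax-b\rangle$, it follows that
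$$R(x(t))\le C/\tau(t). \tag{7}$$

**Step 2: rates.** Let $p>1$ and $m:=pq-p+1\ge1$. Raising the last equation of (4) to the power $pq$ gives
$$\Big(\frac{\dot\tau}{\tau}\Big)^m\|w\|^{p-1}=\frac1\tau. \tag{8}$$
Equivalently, $m\frac{d}{dt}\tau^{1/m}=\|w\|^{-(p-1)/m}$.

We localize the growth estimate of [1, 8] to $[t/2,t]$. For $t\ge2t_0$ put $I(t):=\int_{t/2}^t\|w\|^2ds$. Jensen's inequality yields
$$m\,\tau(t)^{1/m}\ge\frac t2\Big(\frac{2I(t)}{t}\Big)^{-\frac{p-1}{2m}} .$$
Since $m+\frac{p-1}2=\kappa$, we obtain
$$\big(t^\kappa/\tau(t)\big)^{\frac2{p-1}}\le C\,I(t). \tag{9}$$
By (5), $I(t)\to0$. By Fubini's theorem, $\int_{2t_0}^\infty I(t)\frac{dt}t\le\ln2\int_{t_0}^\infty\|w\|^2dt$. Together with (7), this proves (i).

**Step 3: boundedness of $x$.** We have $\tau(t)\to\infty$, by (9) if $p>1$ and because $\tau=(t/q)^q$ if $p=1$. Choose $t_1$ with $\tau(t_1)\ge1$. Put $\epsilon(t)=\tau(t)^{-1/(p-1)}$ if $p>1$, and $\epsilon(t)=0$ if $p=1$. At each $t\ge t_1$,
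$$\dot\tau(t)\le\tau(t)\qquad\text{or}\qquad\|w(t)\|\le\epsilon(t)\le1 . \tag{10}$$
For $p>1$ this follows from (8). For $p=1$ we have $\dot\tau=\tau^\alpha\le\tau$. This alternative takes the place of a bound on $\dot\tau/\tau$.

By convexity and (7),
$$\langle g,x-x^*\rangle\ge\langle\lambda-\lambda^*,Ax-b\rangle\ge-C/\tau .$$
So $-\langle w,x-x^*\rangle$ is at most $C$ in the first case of (10), and at most $\|x-x^*\|$ in the second. Hence, for $t\ge t_1$,
$$\frac{\tau}{2\dot\tau}\frac{d}{dt}\|x-x^*\|^2=\langle v-w-x,x-x^*\rangle\le-\|x-x^*\|^2+C\|x-x^*\|+C .$$
The right side is negative when $\|x-x^*\|$ exceeds a fixed constant. Therefore $x$ is bounded.

**Step 4: convergence of $x$.** By (7) and weak lower semicontinuity, all weak cluster points of $x(t)$ belong to $X$. Following [2, 7], we compare two of them, $x'$ and $x''$. Put $u=x'-x''$. Since $Au=0$,
$$\psi:=\langle w,u\rangle=\dot\tau\langle\nabla F(x),u\rangle=\dot\tau(D_{x''}-D_{x'}).$$
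By (5), $\psi$ is integrable. As $\dot v=-w$, the function $\langle v,u\rangle$ has a finite limit $l$. Moreover,
$$\frac{d}{dt}\big(\tau\langle x,u\rangle\big)=\dot\tau\langle v,u\rangle-\dot\tau\psi. \tag{11}$$
The last term comes from the Hessian-driven damping. By (10),
$$\frac1{\tau(t)}\int_{t_1}^t\dot\tau|\psi|\,ds\le\int_{t_1}^t\frac{\tau(s)}{\tau(t)}|\psi(s)|\,ds+\frac{\|u\|}{\tau(t)}\int_{t_1}^t\dot\tau\epsilon\,ds .$$
The first term on the right tends to zero by dominated convergence, and the second because $\epsilon(t)\to0$. Integrating (11) and dividing by $\tau(t)$ therefore gives $\langle x(t),u\rangle\to l$. Thus $\langle x',u\rangle=\langle x'',u\rangle$, so $u=0$ and $x(t)$ converges weakly.

**Step 5: convergence of $\lambda$.** Put $z=A^*(\lambda-\lambda^*)$ and fix $\delta>0$. By Lemma 2.1(i), (7) and boundedness, there are $t_\delta$ and $\eta>0$ such that
$$t\ge t_\delta,\quad \|z(t)\|\ge2\delta\quad\Longrightarrow\quad\|g(t)\|\ge\eta .$$
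At such times $\|w\|=\tau^\alpha\|g\|^{1-\theta}\ge\eta':=\tau(t_0)^\alpha\eta^{1-\theta}$ and $\dot\tau\le\|w\|/\eta$. Consequently,
$$\|\dot z\|=\dot\tau\,\|A^*A(v-x^*-w)\|\le C_\delta\|w\|^2 .$$
The function $(\|z\|-2\delta)_+$ is locally absolutely continuous. Its derivative is bounded in absolute value by $C_\delta\|w\|^2$ for almost every $t\ge t_\delta$, so by (5) it has a limit. A positive limit would force $\|w\|\ge\eta'$ for all large $t$, contrary to (5). Hence $\limsup\|z\|\le2\delta$, and so $z\to0$.

By (6) and $b=Ax^*$, we have $\lambda(t)\in\lambda(t_0)+\operatorname{ran}A$. Lemma 2.1(ii) completes the proof of (ii), and (iii) follows from (6). ∎

**Remark 2.1.** The restriction $p>1$ in (i) is necessary. For $p=1$ we have $\kappa=q$ and $\tau=(t/q)^q$. Part (iii) then gives $\liminf t^\kappa\|Ax(t)-b\|>0$ whenever $c\notin\Lambda$.

The unconstrained case with $q=2$ answers the question in [8, Section 3.3] and sharpens both rates obtained there.

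**Corollary 2.1.** *Let $A=0$, $b=0$, $q=2$ and $p\ge1$. Every solution $x(t)$ converges weakly to a minimizer of $f$. If $p>1$, then*
$$f(x(t))-\min f=o\big(t^{-\frac{3p+1}2}\big),\qquad\min_{t_0\le s\le t}\|\nabla f(x(s))\|^2=o(t^{-3p}).$$

*Proof.* Only the last estimate needs an argument. By (9), $\tau(t)/t^\kappa\to\infty$. Since $2\tau(t)^{1/2}\le t_0+t\max_{[t_0,t]}\mu^{1/2}$, we get $t^{-3(p-1)/2}\max_{[t_0,t]}\mu\to\infty$. Now use $\|\nabla f(x)\|^2=\mu^{-2p/(p-1)}$. ∎

## 3 The discrete accelerated autonomous primal-dual algorithm

We recall the algorithm of [11], writing $T_k$ for the quantity denoted there by $\tau_{k+1}$.

**Algorithm 1 (AAPDA).** Choose $p>1$, $\gamma_1>0$, $x_1\in\mathcal H$ and $\lambda_1\in\mathcal G$. Set $y_1=x_1$ and $T_1=\gamma_1$. For $k\ge1$, let $g_k=\nabla_x\mathcal L(x_k,\lambda_k)$. Stop if $g_k=0$, and otherwise compute
$$\begin{aligned}
\gamma_{k+1}&=\|g_k\|^{-\frac{p-1}p},\qquad T_{k+1}=T_k+\gamma_{k+1},\\
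\bar x_k&=x_k+\frac{\gamma_{k+1}}{T_{k+1}}(y_k-x_k+\gamma_kg_k),\qquad \sigma_{k+1}=\frac{T_kAx_k+\gamma_{k+1}b-\lambda_k}{T_{k+1}},\\
x_{k+1}&=\operatorname*{arg\,min}_{x\in\mathcal H}\Big\{f(x)+\frac{T_{k+1}}{4\gamma_{k+1}^2}\|x-\bar x_k\|^2+\frac{T_{k+1}}2\|Ax-\sigma_{k+1}\|^2\Big\},\\
y_{k+1}&=x_{k+1}+\frac{T_k}{\gamma_{k+1}}(x_{k+1}-x_k),\qquad\lambda_{k+1}=\lambda_k+\gamma_{k+1}(Ay_{k+1}-b).
\end{aligned}$$

Put $w_k:=\gamma_kg_k$ and $v_k:=y_k+w_k$. The definitions give
$$T_{k+1}(Ax_{k+1}-\sigma_{k+1})=\lambda_{k+1},\qquad T_{k+1}(x_{k+1}-\bar x_k)=\gamma_{k+1}(y_{k+1}-v_k).$$
The optimality condition for $x_{k+1}$ therefore reads $y_{k+1}=v_k-2w_{k+1}$. Hence
$$v_{k+1}=v_k-w_{k+1},\qquad T_kx_k=\sum_{j=1}^k\gamma_jy_j,\qquad\lambda_k-T_k(Ax_k-b)\ \text{ is constant}. \tag{12}$$

The gain in the exponent comes from the next lemma. It makes use of the factor $\gamma_k^2$ in $\|w_k\|^2$, which [11] bounds below by one.

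**Lemma 3.1.** *If $\sum_k\|w_k\|^2<\infty$, then $\gamma_k\to\infty$ and*
$$\frac{k^{(p+1)/2}}{T_k}\to0,\qquad\sum_{k\ge1}\frac1k\Big(\frac{k^{(p+1)/2}}{T_k}\Big)^{\frac2{p-1}}<\infty .$$

*Proof.* Let $d_k:=\gamma_k^{-2/(p-1)}$. The step-size rule and Young's inequality give
$$d_{k+1}=\|g_k\|^{2/p}=\big(\|w_k\|^2\big)^{\frac1p}d_k^{\frac{p-1}p}\le\frac1p\|w_k\|^2+\frac{p-1}pd_k .$$
Summing over $k\le N$ and rearranging, we get $\sum_{k\le N}d_k\le pd_1+\sum_k\|w_k\|^2$. So $(d_k)$ is summable and $\gamma_k\to\infty$.

Put $I_k:=\sum_{k/2<j\le k}d_j$. This sum has at least $k/2$ terms, so Jensen's inequality gives
$$T_k\ge\sum_{k/2<j\le k}d_j^{-\frac{p-1}2}\ge\Big(\frac k2\Big)^{\frac{p+1}2}I_k^{-\frac{p-1}2}.$$
Finally, $I_k\to0$ and $\sum_kI_k/k=\sum_jd_j\sum_{j\le k<2j}\frac1k\le\sum_jd_j$. ∎

**Theorem 3.1.** *Let $(x_k,\lambda_k)_{k\ge1}$ be any infinite sequence generated by AAPDA. Then*
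$$R(x_k)=o\big(k^{-\frac{p+1}2}\big),\qquad\sum_{k\ge1}\frac1k\big(k^{\frac{p+1}2}R(x_k)\big)^{\frac2{p-1}}<\infty .$$
*Moreover, $(x_k,\lambda_k)$ converges weakly to some $(\bar x,P_\Lambda\lambda_1)\in\mathcal S$. The multipliers converge strongly if $\operatorname{ran}A$ is closed.*

*Proof.* As in [11], let
$$E_k:=T_kF(x_k)+\tfrac12\|v_k-x^*\|^2+\tfrac12\|\lambda_k-\lambda^*\|^2.$$
Apply the inequality $\frac12\|a\|^2-\frac12\|a'\|^2\le\langle a,a-a'\rangle$ to the two quadratic terms. Their total increment from $k$ to $k+1$ is at most
$$\begin{aligned}
&-\langle w_{k+1},y_{k+1}+w_{k+1}-x^*\rangle+\gamma_{k+1}\langle A^*(\lambda_{k+1}-\lambda^*),y_{k+1}-x^*\rangle\\
&\quad=-\|w_{k+1}\|^2-\big\langle\nabla F(x_{k+1}),\,\gamma_{k+1}(x_{k+1}-x^*)+T_k(x_{k+1}-x_k)\big\rangle\\
&\quad\le-\|w_{k+1}\|^2-T_{k+1}F(x_{k+1})+T_kF(x_k).
\end{aligned}$$
Thus $E_{k+1}\le E_k-\|w_{k+1}\|^2$. It follows that $E_k$ converges, that $\sum_k\|w_k\|^2<\infty$, and that $v_k$ and $\lambda_k$ are bounded. With (12) we obtain $R(x_k)\le C/T_k$, and Lemma 3.1 gives the rates.

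Since $w_k\to0$, the sequence $y_k=v_k-w_k$ is bounded. By (12), so is $x_k$, and its weak cluster points lie in $X$. Let $x',x''$ be two of them and put $u=x'-x''$. Subtracting the energies for $(x',\lambda^*)$ and $(x'',\lambda^*)$ shows that $\langle v_k,u\rangle$ converges. Then $\langle y_k,u\rangle$ converges, and so does its weighted average $\langle x_k,u\rangle$, because $T_k\to\infty$. Hence $u=0$.

Finally, $g_k=w_k/\gamma_k\to0$ and $Ax_k\to b$. Both parts of Lemma 2.1 now give the assertions on $\lambda_k$. ∎

## 4 Worst-case examples

Throughout this section $p>1$. All objectives below have Lipschitz gradients, and all continuous trajectories are smooth. The examples thus satisfy the hypotheses on the problem in [11].

### 4.1 The exact range of lower bounds

**Theorem 4.1.** *Let $q\ge1$ and let $r:[t_0,\infty)\to(0,\infty)$ be non-increasing. There exist a problem (1) and a solution of System (2) with $\liminf_{t\to\infty}R(x(t))/r(t)>0$ if and only if*
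$$\int_{t_0}^\infty\big(t^\kappa r(t)\big)^{\frac2{p-1}}\frac{dt}t<\infty. \tag{13}$$
*In that case $f$ can be chosen linear, and the lower bound holds for the feasibility violation and the objective residual separately.*

For instance, $t^{-\kappa}(\ln t)^{-\gamma}$ is an attainable eventual lower bound exactly when $\gamma>(p-1)/2$.

*Proof.* Necessity follows from Theorem 2.1(i). For sufficiency, take a square-summable sequence $a_n\in(0,1]$, $n\ge1$, to be specified at the end. Define
$$\nu_n:=8^{-p}a_n^{p-1}2^{-np(2q-1)/2}\le1,\qquad\bar\mu_n:=\Big(\frac4{\nu_na_n}\Big)^{\frac{p-1}p}\ge1 .$$
Direct substitution gives
$$\nu_n^2\bar\mu_n^2\,2^{n(2q-1)}\le\tfrac14,\qquad2^{nq}\bar\mu_n=C\,2^{n\kappa}a_n^{-(p-1)}, \tag{14}$$
with $C$ depending only on $p$.

Let $\mathcal H=\mathcal G=\ell^2(\mathbb N;\mathbb R^2)$, $(Ax)_n=\nu_nx_n$ and $b=0$. Let $f(x)=-\langle\lambda^*,Ax\rangle$, where $\lambda_n^*=(-a_n,0)$. The only saddle point is $(0,\lambda^*)$. Start from $\lambda(t_0)=0$ and $x_n(t_0)=v_n(t_0)=(0,a_n)$. The vector field in (4) is smooth where $g\ne0$ and $\tau>0$, so a maximal solution exists in that region.

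With $\zeta=\lambda-\lambda^*$ and $h=\nu_n\dot\tau$, we have $g=A\zeta$ and
$$\dot v_n=-h\zeta_n,\qquad\dot\zeta_n=h(v_n-h\zeta_n).$$
So $\|v_n\|^2+\|\zeta_n\|^2$ is non-increasing and $\|v_n\|\le\sqrt2a_n$. The determinant $J_n=\det(\zeta_n,v_n)$ satisfies $\dot J_n=-h^2J_n$ and $J_n(t_0)=a_n^2$. Since $J_n\le\|\zeta_n\|\|v_n\|$,
$$\|g(t)\|\ge\frac{\nu_na_n}{\sqrt2}\exp(-B_n(t)),\qquad B_n(t):=\nu_n^2\int_{t_0}^t\dot\tau^2ds .$$

Suppose that $t\le2^n$ and $B_n(t)\le1$. On $[t_0,t]$ we then have $\|g\|\ge\nu_na_n/4$, and hence
$$\mu(s)\le\bar\mu_n,\qquad\tau(s)\le s^q\bar\mu_n,\qquad\dot\tau(s)\le s^{q-1}\bar\mu_n.$$
By (14), this implies $B_n(t)\le1/4$. By continuity, these bounds hold at all times $t\le2^n$ in the interval of existence.

As $n$ is arbitrary, on bounded intervals $g$ stays away from zero and all derivatives in (4) are bounded. The solution is therefore global, and
$$\tau(t)\le C\,2^{n\kappa}a_n^{-(p-1)}\qquad(t_0\le t\le2^n). \tag{15}$$

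Here $c=-\tau(t_0)Ax(t_0)$ is orthogonal to $\lambda^*$. Theorem 2.1(iii) gives $\tau f(x)\to-\|\lambda^*\|^2$. Also $\|Ax\|\ge|f(x)|/\|\lambda^*\|$. So both $|f(x(t))|$ and $\|Ax(t)\|$ are eventually at least a positive multiple of $1/\tau(t)$.

Now take $a_n=(2^{n\kappa}r(2^{n-1}))^{1/(p-1)}$ for all large $n$, and $a_n=1$ for the remaining $n$. By monotonicity of $r$, the number $a_n^2$ is at most a constant times the part of the integral (13) over $[2^{n-2},2^{n-1}]$. Thus $(a_n)$ is square-summable. For large $n$ and $t\in[2^{n-1},2^n]$, (15) gives $1/\tau(t)\ge r(t)/C$. ∎

The same problem serves for the algorithm.

**Theorem 4.2.** *(i) Let $(r_k)$ be positive and non-increasing. There exist a problem (1) and an infinite run of AAPDA with $\liminf R(x_k)/r_k>0$ if and only if*
$$\sum_{k\ge1}\frac1k\big(k^{\frac{p+1}2}r_k\big)^{\frac2{p-1}}<\infty.$$

*(ii) Let $0<\omega_k\to0$. For each of the three errors in $R$, there is a problem on which that error is not $O(\omega_kk^{-(p+1)/2})$.*

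*Proof.* (i) Necessity follows from Theorem 3.1. For sufficiency, use the preceding problem with $q=1$. Take $\gamma_1=1$, $\lambda_1=0$ and $x_1=((0,a_n))_n$.

Fix a block $n$, suppress its index, and put $h=\nu_n\gamma_{k+1}$. By (12) and the dual update,
$$v_{k+1}=v_k-h\zeta_{k+1},\qquad\zeta_{k+1}=\zeta_k+h(v_{k+1}-h\zeta_{k+1}).$$
Taking inner products with $v_{k+1}$ and $\zeta_{k+1}$ shows that $\|v_k\|^2+\|\zeta_k\|^2$ is non-increasing. Its initial value is at most $3a_n^2$. Also
$$\det(\zeta_k,v_k)=(1+2h^2)\det(\zeta_{k+1},v_{k+1}),\qquad\det(\zeta_1,v_1)=a_n^2.$$
Hence the full gradient satisfies
$$\|g_k\|\ge\frac{\nu_na_n}{\sqrt3}\exp\Big(-2\nu_n^2\sum_{j=2}^k\gamma_j^2\Big),$$
and the algorithm never stops.

If $k\le2^n$ and $\gamma_1,\dots,\gamma_k\le\bar\mu_n$, then (14) gives $\|g_k\|\ge\nu_na_n/4$, so $\gamma_{k+1}\le\bar\mu_n$. By induction,
$$T_k\le2^n\bar\mu_n=C\,2^{n(p+1)/2}a_n^{-(p-1)}\qquad(k\le2^n). \tag{16}$$
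By (12) and Theorem 3.1, $T_kf(x_k)\to-\|\lambda^*\|^2$. We conclude with the same choice of $(a_n)$ as before.

(ii) Choose a square-summable sequence $a_n\in(0,1]$ with $\limsup a_n^{p+1}/\omega_{2^n}=\infty$. By (16), this settles the feasibility violation and the objective residual.

For the gap, add unconstrained variables $(\xi_n)\in\ell^2$, started at $(a_n)$. Add $\frac12\sum_n\pi_n\xi_n^2$ to $f$, where $\pi_n=1/(6\cdot2^n\bar\mu_n)$. The proof of (16) is unchanged.

Let $\Delta$ be the largest deviation of the coordinate $\xi_n$ from $a_n$ over the iterates $k\le2^n$. By (12), in this coordinate
$$|y_k-a_n|\le2\sum_{j\le k}|w_j|\le2\pi_nT_k(a_n+\Delta)\le\tfrac13(a_n+\Delta).$$
Averaging gives $\Delta\le(a_n+\Delta)/3$, so $\Delta\le a_n/2$. At $k=2^n$ the gap is therefore at least $\pi_na_n^2/8=C^{-1}a_n^{p+1}k^{-(p+1)/2}$. ∎

### 4.2 Sharpness in finite dimension

The operator in Section 4.1 does not have closed range. The next theorem shows that neither this feature nor infinite dimension is responsible for the exponent $\kappa$. The analogous question of a universal remainder rate for the Chambolle–Dossal method is studied in [10].

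**Theorem 4.3.** *Let $q\ge1$ and $0<\omega(t)\to0$. There exist a convex $f\in C^2(\mathbb R^2)$ with bounded Hessian and a solution of System (2), with $A=0$ and $b=0$, such that*
$$\limsup_{t\to\infty}\frac{f(x(t))-\min f}{\omega(t)\,t^{-\kappa}}=\infty .$$
*There is also a problem in $\mathbb R^3$ with one constraint for which the same holds for each of the three errors in $R$.*

*Proof.* The objective will be radial and conical on a sequence of shrinking annuli. We show that the trajectory reaches each scale with some energy left, and then oscillates there long enough to slow down $\tau$.

**Step 1: construction.** Let $\rho_0=1$ and $0<\rho_n\le\rho_{n-1}/4$, and put $\varepsilon_n=\rho_n^{1/(1-\theta)}$. The radii will be chosen in Step 4. Fix a smooth non-decreasing function $\chi$ that equals $0$ on $(-\infty,1]$ and $1$ on $[\frac54,\infty)$. Define $f(x)=\varphi(\|x\|)$ by
$$\varphi(0)=0,\qquad\varphi'(r)=\sum_{n\ge0}(\varepsilon_n-\varepsilon_{n+1})\chi(r/\rho_n).$$
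Then
$$\varphi'\le\varepsilon_n\ \text{ on }[0,\rho_{n-1}],\qquad\varphi'\ge\varepsilon_n\ \text{ on }[\tfrac54\rho_n,\infty),\qquad0<\varphi'(r)^{1-\theta}\le r\ \ (r>0). \tag{17}$$
Since $\varepsilon_n/\rho_n=\varepsilon_n^\theta$, both $\varphi''(r)$ and $\varphi'(r)/r$ are bounded and tend to zero as $r\to0$. So $f$ is convex and $C^2$, has bounded Hessian, and is smooth away from its unique minimizer $0$.

We use $s=\tau\ge s_0:=(t_0/q)^q$ as the independent variable. With $g=\nabla f(x)$ and $\beta=\dot\tau$, System (4) gives
$$v'=-g,\qquad(sx)'=v-w,\qquad w=\beta g,\qquad t'=1/\beta,\qquad0<\beta\le s^\alpha\|g\|^{-\theta}. \tag{18}$$
The upper bound on $\beta$ is an equality here, but we use only the inequality.

Start from $x(s_0)=(1,0)$ and $v(s_0)=(0,1)$. Put $e=sf(x)+\frac12\|v\|^2$ and $D=\langle g,x\rangle-f(x)\ge0$. Since $w$ is a positive multiple of $x$,
$$e'=-D-\beta\|g\|^2,\qquad(s\|x\|)'\le\|v\|. \tag{19}$$
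Thus $e\le M^2/2$ and $\|x\|,\|v\|\le M$, where $M=\sqrt{2s_0+1}$.

The angular momentum $J=\det(sx,v)$ satisfies $J(s_0)=s_0$ and
$$J'=-\frac{\|w\|}{s\|x\|}J .$$
By (17) and (18), $\|w\|\le s^\alpha\|x\|$. So on every bounded interval $J$, $\|x\|$ and $\|v\|$ have positive lower bounds that do not depend on $(\rho_n)$. In particular, the solution exists for all $s\ge s_0$ and $g$ never vanishes.

**Step 2: the energy left at a given scale.** Fix $n\ge1$ and write $\rho=\rho_{n-1}$ and $\varepsilon=\varepsilon_n$. By (17), $\varphi(\rho)\ge\varepsilon\rho/2$. As $sf(x)$ is bounded, there is a last time $\hat s$ with $\|x(\hat s)\|\ge\rho$. With $E:=e(\hat s)$, we have
$$\varepsilon\hat s\le2E/\rho. \tag{20}$$
We claim that $E\ge a(\rho)>0$, where $a(\rho)$ does not depend on the other radii.

For $r\ge\rho$, convexity gives $\varphi(r)\le\varepsilon\rho+(r-\rho)\varphi'(r)$. Hence $\|g\|\le\varepsilon+D/\rho$ when $\|x\|\ge\rho$. By (17), the same bound holds when $\|x\|\le\rho$. By (19) and (20), for $s\le\hat s$,
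$$\int_s^{\hat s}\|g\|\le\frac{E+e(s)}\rho\le\frac{M^2}\rho. \tag{21}$$

Choose $\eta\in(0,\frac12)$, depending only on $\rho$, such that
$$2\eta<\varepsilon_{n-1},\qquad4(M+1)\eta^{1-\theta}\le\rho^2/50.$$
Put $N=\lceil M^2/(\rho\eta)\rceil$ and $\bar s=\max\{s_0,1\}\,\eta^{-N}$. If $\hat s\le\bar s$, the lower bound on $\|v\|$ from Step 1 proves the claim. It remains to exclude the case
$$\hat s>\bar s,\qquad E\le\rho^2/200.$$

In this case, (21) and the pigeonhole principle give an interval $[\eta U,U]\subset[\max\{s_0,1\},\bar s]$ on which $\int\|g\|\le\eta$. Pick $s_*\in[U/2,U]$ with $s_*\|g(s_*)\|\le2\eta$. By (17) and convexity,
$$\|x(s_*)\|<\tfrac54\rho,\qquad s_*f(x(s_*))\le2M\eta\le\rho^2/100 .$$
Hölder's inequality gives $\int_{\eta U}^U\|w\|\le U^{\alpha+\theta}\eta^{1-\theta}\le U\eta^{1-\theta}$. Integrating $(s(x-v))'=sg-w$ over $[\eta U,s_*]$, we get
$$\|x(s_*)-v(s_*)\|\le2\big(2M\eta+\eta+\eta^{1-\theta}\big)\le\rho/50 .$$
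In particular $\|v(s_*)\|\le\frac32\rho$, so $e(s_*)/\rho\le\rho/100+\frac34\|v(s_*)\|$. Now (21) yields
$$\|v(s_*)\|\le\sqrt{2E}+\frac{E+e(s_*)}\rho\le\frac\rho{10}+\frac\rho{200}+\frac\rho{100}+\frac34\|v(s_*)\| .$$
Thus $\|v(s_*)\|\le\rho/2$, which gives $\|x(s_*)\|<\rho$ and $e(s_*)<\rho^2/2$. By (19), $\|v\|<\rho$ and then $\|x\|<\rho$ for all $s\ge s_*$. This contradicts $\hat s>s_*$ and proves the claim.

**Step 3: oscillation at that scale.** For $s\ge\hat s$ we have $\|x\|\le\rho$. By (17) and (18),
$$\|g\|\le\varepsilon,\qquad f(x)\ge\varepsilon\big(\|x\|-\tfrac54\rho_n\big),\qquad D\le\tfrac54\varepsilon^{2-\theta},\qquad\|w\|\le s^\alpha\varepsilon^{1-\theta}. \tag{22}$$
Define $S$ by $S^{1+\alpha}\varepsilon^{2-\theta}=E/100$.

Keep $\rho$ fixed and let $\rho_n\to0$. Since $a(\rho)\le E\le M^2/2$, all limits below are uniform in the later radii. From $\alpha+\theta<1$ and (20),
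$$\varepsilon S\to\infty,\qquad\hat s/S\to0,\qquad S^\alpha\varepsilon^{1-\theta}=\frac E{100\,\varepsilon S}\to0 .$$
Take $\rho_n$ so small that $S\ge1$ and $\hat s\le S/4$. On $[\hat s,S]$, (19) and (22) give
$$0.97E\le e\le E,\qquad sD\le E/80,\qquad\|w\|=o(1),\qquad s\|x\|\le E/\varepsilon+\tfrac54\rho_nS=o(S).$$

We now use the virial identity
$$(s\langle x,v\rangle)'=2e-3sf(x)-sD-\langle w,v\rangle .$$
Average it over $[S/4,S/2]$ and over $[S/2,S]$. The boundary terms contribute $o(1)$. So, for small $\rho_n$, the mean of $sf(x)$ on each of these intervals is at least $E/2$.

On $[S/4,S/2]$ we always have $sf(x)\le E$. Wherever $\|g\|<\varepsilon$, we have $\|x\|<\frac54\rho_n$ and hence $sf(x)\le E/80$. It follows that $\|g\|=\varepsilon$ on at least a quarter of this interval. By (18), $t(S/2)\ge S^{1-\alpha}\varepsilon^\theta/16$.

On $[S/2,S]$ there is a point where $f(x)\ge E/(2S)$. Let $\hat t_n$ be the corresponding value of $t$. Comparing exponents shows that
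$$(S^{1-\alpha}\varepsilon^\theta)^\kappa=S\,(S^{1+\alpha}\varepsilon^{2-\theta})^{\frac{p-1}2}=S\,(E/100)^{\frac{p-1}2}.$$
In the original time variable, we therefore have
$$\hat t_n^{\,\kappa}\ge C^{-1}S\,a(\rho)^{\frac{p-1}2},\qquad\hat t_n^{\,\kappa}f(x(\hat t_n))\ge C^{-1}a(\rho)^{\frac{p+1}2}, \tag{23}$$
with $C$ depending only on $p$ and $q$.

**Step 4: choice of the radii.** Given $\rho_{n-1}$, choose $\rho_n$ so small that Step 3 applies and the first bound in (23) forces
$$\hat t_n\ge n,\qquad\omega(\hat t_n)\le a(\rho_{n-1})^{\frac{p+1}2}/n,$$
whatever the later radii are. Then $t(s)\to\infty$, so the solution is defined on $[t_0,\infty)$. The second bound in (23) proves the first assertion.

For the second assertion, add a variable $\xi\in\mathbb R$ on which $f$ does not depend, and impose the constraint $\xi=0$. Start with $\xi$ and its $v$-component equal to zero, and with $\lambda(t_0)=1$. Now $\beta=s^\alpha(\|g\|^2+\lambda^2)^{-\theta/2}$, so the first two coordinates still satisfy (18). The new variables remain bounded, by the decrease of $\mathcal E$ and (6). Hence the preceding argument applies unchanged.

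The gap and the objective residual both equal $f(x)$. Theorem 2.1(iii) gives $\tau\xi\to-1$. Since $\tau f(x)\le M^2/2$, we have $|\xi(t)|\ge f(x(t))/M^2$ for large $t$, which settles the feasibility violation. ∎

**Remark 4.1.** With $q=2$, Theorem 4.3 shows that the exponent $(3p+1)/2$ of Lin and Jordan is exact for their system in $\mathbb R^2$. Since $\kappa<pq$, it also shows that the rate $o(t^{-pq})$ of [1] does not extend to System (2).

## 5 Conclusion

The closed-loop system and the algorithm of [11] converge weakly to saddle points for every continuously differentiable convex objective for which a saddle point exists. For $p>1$ their worst-case rates are $o(t^{-(2pq-p+1)/2})$ and $o(k^{-(p+1)/2})$, and an integral or series test describes the attainable lower bounds. These lower bounds concern the two schemes and are not oracle complexity bounds. We have not addressed the range $q<1$, global existence for arbitrary initial data, or strong convergence of the primal trajectory in infinite dimension.
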